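# Admissible Weights for the Generalized Reduced Jacobian Method

Claude

*Autonomous unpublished manuscript*

**Abstract** The generalized reduced Jacobian (GRJ) method of El Maghri and Elboulqe damps each nonbasic variable by a weight $\phi(s)$, where $s$ is the distance to the bound being approached. They suggest the weights $s^p/p$, $0<p\le1$, and Wolfe's discontinuous weight ($p=0$), but their convergence theorem covers only $p=1$ among these. We ask which weights give a convergent method, and how many linear criteria it takes to defeat the others. For continuous weights that are smooth away from zero, we prove that global convergence holds if and only if $\phi(s)=O(s)$. For any other such weight, the implemented method converges to a non-stationary point of some linear program with three criteria over a box. For the suggested weights, three is sharp. With two linear criteria over a box, the method terminates finitely for every $p\in[0,1]$, and for $p=0$ it does so with any number of criteria. Thus, on linear problems, both ends of the family are safe and every intermediate member can fail. With four criteria, the failure can affect an arbitrarily large fraction of the starting points.

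**Keywords** Multicriteria optimization. Reduced Jacobian method. Jamming. Finite termination. Multiobjective linear programming.

## 1 Introduction

A descent method for a multicriteria problem improves all the criteria at each iteration. In the presence of bounds, this does not guarantee progress toward a Pareto point. The steps may be cut short again and again by nearby bounds, so that the iterates converge to a point where every criterion can still be improved. This is known as jamming. Wolfe [14] exhibited it for a single convex objective that is not twice differentiable. Convergent versions of his reduced gradient method [13], and of its nonlinear extension by Abadie and Carpentier [1], were studied by Huard [6], Smeers [10] and Mokhtar-Kharroubi [9].

El Maghri and Elboulqe extended these methods to several criteria, first under linear constraints [3, 4] and then under nonlinear ones [5]. Their GRJ direction depends on a weight $\phi$ chosen by the user. They propose a family $\phi_p$, $0\le p\le1$, which joins Wolfe's original scheme to its continuous variant. Global convergence is proved when $\phi$ is continuous and has a derivative at $0$ [5, Theorem 5.1], which excludes $p<1$. That theorem concerns the trial steps $1,\frac12,\frac14,\dots$, whereas the implementation [5, Section 6.1] first tries the step that reaches a bound. The latter rule puts the blocking variable exactly on its bound, and on a linear problem over a box it is the exact line search. One might therefore expect every weight to work, at least for linear criteria.

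In this paper we determine when that is so. After recalling the scheme, we prove finite termination over a box for two linear criteria and every $\phi_p$, and for any number of linear criteria and $\phi_0$. We then show that three linear criteria defeat every smooth weight that is not $O(s)$. The iterates alternate between two faces, as in Wolfe's example. Since the criteria have no curvature, the alternation has to be generated by the weight itself, through the multipliers of the direction-finding subproblem. The closest failure on a linear program that we know of is Mascarenhas's example for long-step affine scaling [8], which concerns a different algorithm. Finally, we characterize the admissible weights and show that a random starting point need not prevent jamming.

## 2 GRJ scheme and jamming

Consider the problem
$$
\text{(MOP)}\qquad \operatorname{Min}\ F(x)=(f_1(x),\dots,f_r(x))\quad\text{subject to}\quad G(x)=0,\ \ a\le x\le b,
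$$
where $a<b$ in $\mathbb R^n$ and $F,G$ are continuously differentiable. Let $\Lambda$ be the unit simplex of $\mathbb R^r$. A feasible point is *stationary* (Pareto KKT-stationary) if it is a KKT point of $\lambda\cdot F$ for some $\lambda\in\Lambda$.

**Definition 2.1** A *weight* is a function $\phi:\mathbb R_+\to\mathbb R_+$ that vanishes exactly at $0$ and is either continuous or equal to $\phi_0=\mathbf 1_{]0,\infty[}$. It is *smooth* if it is continuous, and of class $C^\infty$ on $]0,\infty[$.

A basis at $x$ is an index set $B$ such that $JG_B(x)$ is invertible. With $N$ its complement, the reduced Jacobian is $U_N=JF_N-JF_B\,JG_B^{-1}JG_N$. We denote its rows by $u^1,\dots,u^r$. For $\lambda\in\Lambda$, let $g=U_N(x)^T\lambda$ be the vector of *reduced costs*, with positive and negative parts $g^\pm$, and put
$$
q(\lambda,x)=\frac12\sum_{i\in N}\Big(\phi(b_i-x_i)(g_i^-)^2+\phi(x_i-a_i)(g_i^+)^2\Big),
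$$
$$
\delta_i(\lambda,x)=\phi(b_i-x_i)\,g_i^--\phi(x_i-a_i)\,g_i^+\qquad(i\in N).
$$
The subproblem $(\mathcal P_x)$ is to minimize the convex function $q(\cdot,x)$ over $\Lambda$. Since $\nabla_\lambda q=-U_N\delta$ and $g\cdot\delta=-2q$, a vector $\lambda$ solves it if and only if
$$
u^j\cdot\delta(\lambda,x)\le-2q(\lambda,x)\qquad(j=1,\dots,r) \tag{1}
$$
(see [5, Lemma 4.1]). Equivalently, every index $j$ with $\lambda_j>0$ maximizes the slope $u^j\cdot\delta(\lambda,x)$.

For an optimal $\lambda$, set $d=\delta(\lambda,x)$ and $V(x)=2q(\lambda,x)$. The direction $d$ does not depend on the optimal $\lambda$ chosen. Indeed, each term of $q$ is convex, hence affine on a segment of minimizers, and $-\delta_i$ is its derivative with respect to $g_i$. If $V(x)=0$, then $x$ is stationary [5, Proposition 4.1].

An iteration with Armijo constant $\beta\in\,]0,1[$ and a basis satisfying $a_B<x_B<b_B$ is as follows.

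1. Compute $d$ and $V(x)$. Stop if $V(x)=0$.
2. Compute $t_N=\max\{t: a_N\le x_N+td\le b_N\}$.
3. For $t=t_N,t_N/2,t_N/4,\dots$, set $x'_N=x_N+td$ and obtain $x'_B$ from the implicit function through $x$. Accept the first $t$ for which $x'$ is defined, is feasible, and satisfies $F(x')<F(x)+\beta tU_N(x)d$.
4. Keep the basis unless a basic variable has reached a bound.

Multiplying $\phi$ by a positive constant does not change the iterates, so we write $\phi_p(s)=s^p$ for $0<p\le1$. We use the basis property of [5] in the following form, which makes explicit the invertibility needed at the limit.

$(\mathcal H)$ Every non-stationary accumulation point $x^*$ is the limit of a subsequence with a fixed basis $B$, such that $JG_B(x^*)$ is invertible and $a_B<x_B^*<b_B$.

**Definition 2.2** A run *jams* if it converges to a non-stationary point. A weight is *admissible* if, for every (MOP), every infinite run satisfying $(\mathcal H)$ has only stationary accumulation points.

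Under $(\mathcal H)$, jamming is the only possible failure.

**Proposition 2.1** *Suppose that an infinite run satisfying $(\mathcal H)$ has a non-stationary accumulation point $x^*$. Then*

(i) *$x^k\to x^*$, and the steplengths satisfy $\sum t_k<\infty$;*

(ii) *for all large $k$, the basis is constant and $t_k=t_N^k$.*

*Proof* Take $B$ from $(\mathcal H)$. Near $x^*$, the set $\{G=0\}$ is a $C^1$ graph over $x_N$, and $U_N$ is the Jacobian of $F$ along this graph. The function $V$ is lower semicontinuous, $V(x^*)>0$, and $d$ is locally bounded. By (1) and the uniform continuity of $U_N$ near $x^*$, there are a ball $\mathcal N$ centred at $x^*$ and constants $c,C,\bar t>0$ with the following property. At each feasible $x\in\mathcal N$ we have $V(x)\ge c$, and every trial step $t\le\min(\bar t,t_N)$ is accepted, keeps $a_B<x'_B<b_B$, and satisfies $\|x'-x\|\le Ct$.

The values $f_1(x^k)$ decrease to $f_1(x^*)$. If $x^k\in\mathcal N$ has basis $B$, then
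$$\beta c\,t_k\le f_1(x^k)-f_1(x^{k+1}).$$
For large $k$, this gives $t_k<\bar t/2$. Hence $t_k=t_N^k$, since otherwise $2t_k$ would have been accepted. Moreover, the basis is kept, and
$$\|x^{k+1}-x^k\|\le \frac C{\beta c}\big(f_1(x^k)-f_1(x^{k+1})\big).$$
Start from a sufficiently late term of the subsequence in $(\mathcal H)$ and sum these inequalities. By induction, the run stays in $\mathcal N$ with basis $B$, and both assertions follow. $\square$

## 3 Linear criteria and finite termination

We now consider
$$
\text{(LP)}\qquad \operatorname{Min}\ F(x)=Ux\quad\text{subject to}\quad a\le x\le b .
$$
Here all variables are nonbasic and $(\mathcal H)$ holds trivially. If an equality constraint is wanted, one may add a basic variable $x_{n+1}\in[-1,1]$ with $x_{n+1}=0$. The first trial step is always accepted, so $x^{k+1}=x^k+t_N^kd^k$. An index *blocks* step $k$ if its variable moves and reaches a bound in that step.

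The next estimate is a multicriteria version of a standard one for affine scaling (see Tseng and Luo [11]).

**Lemma 3.1** *There is a constant $\kappa$, depending only on $U$, such that $\|d\|\le\kappa V(x)$ for every weight and every feasible $x$. Consequently, every infinite run on (LP) converges.*

*Proof* Let $\lambda$ be optimal, and let $U'$ consist of the rows with $\lambda_j>0$. By (1), all entries of $U'd$ equal $-V(x)$. Let $\mathcal C$ be the closed cone of vectors $v$ such that $v_ig_i\le0$ for all $i$, and $v_i=0$ whenever $g_i=0$. It contains $d$.

If $v\in\mathcal C$ and $U'v=0$, then $g\cdot v=0$, so $v=0$. By compactness, $\|v\|\le\kappa\|U'v\|_\infty$ on $\mathcal C$. There are finitely many pairs $(U',\mathcal C)$, so one constant serves for all. Finally, (1) gives $\|x^{k+1}-x^k\|\le\kappa\big(f_1(x^k)-f_1(x^{k+1})\big)$, which is summable. $\square$

**Theorem 3.1** *On (LP), the GRJ algorithm stops at a weakly efficient point after finitely many iterations in each of the following cases:*

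(i) *$\phi=\phi_0$ and $r$ is arbitrary;*

(ii) *$\phi=\phi_p$ with $0<p\le1$, and $r\le2$.*

*Proof* A point with $V(x)=0$ minimizes some $\lambda\cdot F$ over the box, so it is weakly efficient. Only finiteness needs proof.

(i) We use the familiar argument for steepest feasible descent in linear programming (cf. [2]). Let $\lambda^k$ solve $(\mathcal P_{x^k})$, and compare $q(\lambda^k,x^{k+1})$ with $q(\lambda^k,x^k)$ term by term. A zero term stays zero, because its variable does not move. A positive term cannot increase, and the blocking term drops to zero. Thus $V(x^{k+1})<V(x^k)$. Since $V(x)$ depends only on the set of active bounds, the run is finite.

(ii) Repeating the criterion if necessary, take $r=2$, and suppose that the run is infinite. By Lemma 3.1, $x^k\to x^*$. After reflecting and translating coordinates, we may assume that $a=0$ and $x^*<b$. Write the elements of $\Lambda$ as $(\lambda,1-\lambda)$, so that
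$$g_i(\lambda)=u_i^2+\lambda e_i,\qquad e=u^1-u^2.$$
Let $\lambda_k$ solve $(\mathcal P_{x^k})$, and let $I=[\lambda_-,\lambda_+]$ be the solution set of $(\mathcal P_{x^*})$. By continuity of $q$, all accumulation points of $(\lambda_k)$ lie in $I$. Recall that $\delta(\cdot,x^*)$ is constant on $I$.

Let $J$ be the set of indices that block infinitely often. After discarding finitely many steps, every blocking index belongs to $J$ and blocks at $0$. For $i\in J$, we have $x_i^*=0$, and $g_i(\lambda_k)$ takes each strict sign infinitely often. Hence $e_i\ne0$, and $I$ contains a point where $g_i\ge0$ and a point where $g_i\le0$. Since $\delta_i(\cdot,x^*)=\phi(b_i)g_i^-$ is constant on $I$, the function $g_i$ is nonnegative on $I$ and vanishes at an endpoint. Thus $J=J_+\cup J_-$, where
$$
g_i(\lambda)=|e_i|(\lambda-\lambda_-)\quad(i\in J_+),\qquad g_i(\lambda)=|e_i|(\lambda_+-\lambda)\quad(i\in J_-).
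$$
If $J_+\neq\emptyset$, then $\lambda_k<\lambda_-$ infinitely often, and those steps must be blocked by indices in $J_-$. The symmetric statement also holds. Therefore
$$
\text{each of }\ \lambda_k<\lambda_-\ \text{ and }\ \lambda_k>\lambda_+\ \text{ occurs infinitely often.} \tag{2}
$$

*Case 1: $\lambda_-=\lambda_+$.* Put $\mu_k=\lambda_k-\lambda_-$. This is nonzero, since some index in $J$ blocks. Divide the run into maximal phases on which $\mu_k$ has constant sign, and let $M_l>0$ be the sum of $t_k|\mu_k|$ over phase $l$.

Let $k$ be the first step of phase $l+1$, and let $i$ block it. The variable $x_i$ increased throughout phase $l$, with a weight bounded away from zero. For some $c>0$ independent of large $l$, we get
$$
cM_l\le x_i^k=t_k|\mu_k|\,|e_i|\,\phi(x_i^k)\le |e_i|\,\phi(x_i^k)\,M_{l+1}.
$$
Since $x_i^k\to0$, this gives both $M_l\to0$ and $M_{l+1}\ge M_l$ for large $l$, a contradiction.

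*Case 2: $\lambda_-<\lambda_+$.* This case rests on the following fact.

**Lemma 3.2** *In Case 2, the projections $\bar\lambda_k$ of $\lambda_k$ onto $I$ satisfy $\bar\lambda_{k+1}-\bar\lambda_k\to0$.*

*Proof* Let $Y=\{i:e_i\ne0\}\supseteq J$ and $y=x_Y$. For $i\in Y$, the function $g_i$ is strictly monotone while $\delta_i(\cdot,x^*)$ is constant on $I$. This forces $x_i^*=0$ and $g_i\ge0$ on $I$. Hence $y^k\to0$. Also $y^k\neq0$, because an index in $J$ blocks.

The variables outside $Y$ contribute a constant to $q(\cdot,x)$. Thus $\lambda_k$ and $d_Y^k$ are also a multiplier and the direction for the problem restricted to $y$. In the rest of this proof, all vectors are restricted to $Y$. Put $g=g(\lambda_k)$ and
$$
h(y)=\min_j u^j\cdot y,\qquad \nu_k=\|y^k\|_{2-p},\qquad z^k=y^k/\nu_k,\qquad R_k=h(z^k).
$$
The ratio $R_k$ plays a role similar to the local potential functions of affine scaling [12]. By (1) and Lemma 3.1 for the restricted problem,
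$$h(y^{k+1})\le h(y^k)+t_k\,g\cdot d^k,\qquad \|d^k\|\le-\kappa\, g\cdot d^k.$$
Summation gives $\|y^k\|\le\kappa h(y^k)$, so $\inf R_k>0$.

For large $k$, we have $b_i-y_i^k\ge y_i^k$. With the Cauchy–Schwarz inequality, this yields
$$
d_i^k\ge-(y_i^k)^pg_i,\qquad -g\cdot d^k\ge\sum_i(y_i^k)^pg_i^2\ge\frac{(g\cdot y^k)^2}{\nu_k^{2-p}}. \tag{3}
$$
Set $\vartheta_k=1-t_k\,(g\cdot y^k)/\nu_k^{2-p}$. Since $g\cdot y^k\ge h(y^k)>0$, (3) gives
$$
h(y^{k+1})\le\vartheta_kh(y^k),\qquad \sum_i(z_i^k)^{1-p}y_i^{k+1}\ge\vartheta_k\nu_k, \tag{4}
$$
with the convention $0^0=1$. By (4) and Hölder's inequality,
$$
\frac{R_{k+1}}{R_k}\le\sum_i(z_i^k)^{1-p}z_i^{k+1}\le1. \tag{5}
$$
Thus $R_k$ eventually decreases to some $R>0$, and the middle term of (5) tends to $1$.

Suppose first that $p<1$. Equality in Hölder's inequality then holds only when the two unit vectors coincide. By compactness, $z^{k+1}-z^k\to0$. By convexity, $\bar\lambda_k$ minimizes $q(\cdot,x^k)$ on $I$. It is therefore the minimizer on $I$ of the strictly convex quadratic $\sum_i(z_i^k)^pg_i(\lambda)^2$. This minimizer is a uniformly continuous function of $z^k$, and the assertion follows.

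Suppose now that $p=1$, and put $\gamma_i=g_i-R$. Since $g\cdot y\ge h(y)$ for every $y$, both $\gamma\cdot y^k$ and $\gamma\cdot y^{k+1}$ are nonnegative. We have $-d_i^k\gamma_i\ge y_i^kg_i\gamma_i$: this is an equality if $g_i\ge0$, and follows from (3) if $g_i<0$. Hence $-\gamma\cdot d^k\ge\sum_i y_i^k\gamma_i^2$, and
$$
0\le(R_{k+1}-R)\nu_{k+1}\le(R_k-R)\nu_k-t_k\sum_iy_i^k\gamma_i^2 .
$$
The steps are bounded away from zero, since $t_k=1/g_i$ for a blocking index $i$. Therefore
$$
\sum_iz_i^k\,|g_i(\lambda_k)-R|\to0. \tag{6}
$$

We claim that $\sum_iz_i^{k+1}\gamma_i^+\to0$ as well. Fix $\varepsilon>0$, and note that $y_i^{k+1}=(1-t_kg_i)y_i^k$ when $\gamma_i>0$.

- If $1-t_kR\le\varepsilon$, every such $i$ with $y_i^{k+1}>0$ has $\gamma_i<\varepsilon/t_k$.
- If $1-t_kR>\varepsilon$, then $t_k<1/R$, and (6) gives $\vartheta_k\ge\varepsilon/2$ for large $k$. By (4), every such $i$ has $z_i^{k+1}\le(2/\varepsilon)z_i^k$.

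With (6), this proves the claim. As $\gamma\cdot z^{k+1}\ge0$, we obtain $\sum_iz_i^{k+1}|g_i(\lambda_k)-R|\to0$. Comparison with (6) at index $k+1$ gives $|\lambda_{k+1}-\lambda_k|\min_{i\in Y}|e_i|\to0$. $\square$

We can now finish Case 2. By (2) and Lemma 3.2, there are arbitrarily long strings of consecutive steps with $\lambda_-<\lambda_k<\lambda_+$. During such a string, no variable in $J$ increases, and each step sends a positive one to zero. The string therefore has at most $n$ steps, a contradiction. $\square$

**Corollary 3.1** *Let $F$ and $G$ be affine, and let $\phi$ and $r$ be as in Theorem 3.1. Under $(\mathcal H)$, every accumulation point of an infinite run on (MOP) is stationary.*

*Proof* Otherwise, by Proposition 2.1, a tail of $(x_N^k)$ would be an infinite run on the problem (LP) with matrix $U_N$. $\square$

## 4 Jamming with three linear criteria

Throughout this section, $\phi$ is a smooth weight such that
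$$
\limsup_{s\to0^+}\frac{\phi(s)}s=+\infty. \tag{7}
$$
In the construction, two variables take turns at leaving their bound by a tiny amount and blocking the next step. Condition (7) allows these steps to be short. The two reduced costs are steered by other variables, whose weights depend on the sequence of steplengths. We study that dependence first.

### 4.1 The response of a free variable

Fix $w>0$. For $\pi=(\pi_k)_{k\ge0}$ small in $\ell^1$, the system
$$
X_k=w+\sum_{l\ge k}\pi_l\,\phi(X_l)\qquad(k\ge0) \tag{8}
$$
has a unique solution with $|X_k-w|\le w/2$, by the contraction principle. It satisfies $X_{k+1}=X_k-\pi_k\phi(X_k)$ and $X_k\to w$. By the implicit function theorem in $\ell^1\times\ell^\infty$, the function $\Phi_w(\pi)=\phi(X_0)$ is $C^\infty$ near $0\in\ell^1$. If $T$ denotes the left shift, uniqueness gives $\phi(X_k)=\Phi_w(T^k\pi)$.

Let $P_{w,m}$ be the homogeneous term of degree $m$ in the Taylor expansion of $\Phi_w$ at $0$. Define
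$$
\mathcal E_m=\operatorname{span}\{P_{w,m}:w>0\},\qquad \pi^\rho=\big((1-\rho)\rho^k\big)_{k\ge0}\quad(0<\rho<1).
$$

**Proposition 4.1** *There are $\rho\in\,]0,1[$, integers $2\le m_1<m_2$, and polynomials $E_1\in\mathcal E_{m_1}$, $E_2\in\mathcal E_{m_2}$ such that*
$$
E_1(\pi^\rho)=0,\qquad DE_1(\pi^\rho)\ne0,\qquad E_2(\pi^\rho)\ne0 .
$$

*Proof* Let $W(c)$ be the value of $X_0$ for $\pi=c\pi^\rho$, and let $Q(c)=\phi(W(c))$. Since $T\pi^\rho=\rho\pi^\rho$,
$$
W(c)-W(\rho c)=(1-\rho)\,c\,Q(c),\qquad W(0)=w. \tag{9}
$$
Write $[m]=1+\rho+\dots+\rho^{m-1}$. The Taylor coefficients of $W$ and $Q$ satisfy
$$
[m+1]\,W_{m+1}=Q_m=P_{w,m}(\pi^\rho). \tag{10}
$$
By induction, they are rational functions of $\rho$ without poles on $[0,1]$. Note also that $\phi'\not\equiv0$.

*Case A: the vectors $\big(\phi'(w)^2,\ \phi(w)\phi''(w)\big)$, $w>0$, span $\mathbb R^2$.* Expanding (8), with $\phi$ and its derivatives evaluated at $w$, gives
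$$
P_{w,2}(\pi)=\tfrac12\phi\phi'^2\Big(\sum\pi_k^2+\big(\sum\pi_k\big)^2\Big)+\tfrac12\phi^2\phi''\big(\sum\pi_k\big)^2 .
$$
For any $\rho$, the space $\mathcal E_2$ therefore contains
$$E_1(\pi)=\sum\pi_k^2-\frac{1-\rho}{1+\rho}\Big(\sum\pi_k\Big)^2.$$
This polynomial vanishes at $\pi^\rho$, and its derivative there is nonzero. Next, (10) gives
$$
[2][3]\,Q_3=\phi\phi'^3+\phi^2\phi'\phi''\big(\tfrac12[2]+[3]\big)+\tfrac16\phi^3\phi'''\,[2][3].
$$
The polynomials $1$, $\frac12[2]+[3]$ and $[2][3]$ have distinct degrees in $\rho$. If $\phi'(w)\ne0$, we can thus choose $\rho$ with $Q_3\ne0$, and take $E_2=P_{w,3}$.

*Case B: these vectors do not span $\mathbb R^2$.* Then $\phi\phi''=\sigma\phi'^2$ for a constant $\sigma$. So $\phi^{1-\sigma}$ is affine, or $\log\phi$ is affine if $\sigma=1$. Since $\phi(0^+)=0$ and (7) holds, $\phi(s)=Cs^p$ with $0<p<1$. The constant $C$ does not affect the spaces $\mathcal E_m$. We take $C=w=1$, so that $Q=W^p$, and proceed in three steps.

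(a) *Some $Q_m$ vanishes at some $\rho\in\,]0,1[$.* Otherwise, each $W_m$, $m\ge1$, has a constant nonzero sign $\epsilon_m$ on $]0,1[$. We compare the two ends of this interval.

At $\rho=0$, (10) reads $W=1+cW^p$, and Lagrange inversion gives $W_m=\frac1m\binom{pm}{m-1}$. For large $m$ with $pm\notin\mathbb Z$, it follows that $\epsilon_m=(-1)^{m+\lfloor pm\rfloor}$. Every interval $]j,j+1[$ contains a multiple of $p$. Hence the signs $\epsilon_m$ do not eventually alternate.

At $\rho=1$, (10) reads $W'=W^p$. Thus $W=(1+u)^l$, where $l=1/(1-p)$ and $u=c/l$. If $l$ is not an integer, the coefficients of this series are nonzero and eventually alternate, a contradiction.

If $l$ is an integer, then $W_m=0$ at $\rho=1$ for $m>l$. Let $Z$ be the formal series $\partial W/\partial\rho$ at $\rho=1$. Differentiating (10) gives $Z'+\frac c2W''=pW^{p-1}Z$ with $Z(0)=0$, whose solution is
$$
Z=\frac{pl^2}2(1+u)^{l-1}\big(\log(1+u)-u\big).
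$$
The $l$th derivative of $(1+u)^{l-1}\log(1+u)$ with respect to $u$ is $(l-1)!/(1+u)$. So the coefficients $Z_m$, $m>l$, are nonzero and alternate. Since $\epsilon_m=-\operatorname{sign}Z_m$ for these $m$, we again have a contradiction.

(b) *Choice of $E_1$.* Let $m=m_1$ be the least index for which $Q_m$ has a zero in $]0,1[$. Let $\rho$ be such a zero, and put $E_1=P_{1,m}$. Since $Q_0=1$ and $Q_1=p$, we have $m\ge2$. Differentiating $X_k=X_{k+1}+\pi_kX_k^p$ gives
$$
\frac{\partial\Phi_1}{\partial\pi_j}=pX_0^{p-1}X_j^p\prod_{k=0}^j\big(1-p\pi_kX_k^{p-1}\big)^{-1},
$$
$$
\frac{\partial\Phi_w}{\partial w}\Big|_{w=1}=pX_0^{p-1}\prod_{k\ge0}\big(1-p\pi_kX_k^{p-1}\big)^{-1}.
$$
At $\pi=c\pi^\rho$, we have $X_k=W(\rho^kc)$. Call the second expression $\Gamma(c)$. The first is then $\Gamma(c)H(\rho^jc)$, where
$$
H(c)=W(c)^p\prod_{k\ge1}\big(1-p(1-\rho)\rho^kc\,W(\rho^kc)^{p-1}\big)=1+p(1-\rho)c+\cdots.
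$$
The scaling relation $\Phi_w(\pi)=w^p\Phi_1(w^{p-1}\pi)$ shows that the Taylor coefficients of $\Gamma$ are $\Gamma_i=\big(p-(1-p)i\big)Q_i$. Extracting the coefficient of $c^{m-1}$, we find
$$
\partial_jE_1(\pi^\rho)=\Gamma_{m-1}+p(1-\rho)\Gamma_{m-2}\,\rho^j+\cdots,
$$
which is a fixed polynomial evaluated at $\rho^j$. By minimality of $m$, both $Q_{m-1}$ and $Q_{m-2}$ are nonzero. Hence $\Gamma_{m-1}$ and $\Gamma_{m-2}$ are not both zero. The polynomial cannot vanish at every $\rho^j$, so $DE_1(\pi^\rho)\ne0$.

(c) *Choice of $E_2$.* Suppose that $Q_i=0$ at this $\rho$ for all $i>m_1$. Then the series $W$ and $Q$ are nonconstant polynomials satisfying $Q'/Q=pW'/W$. Every complex zero $c_0$ of $W$ is thus a zero of $Q$, and (9) gives $W(\rho c_0)=0$. Iterating yields $W(0)=0$, which is false. We may therefore take $E_2=P_{1,m_2}$ for some $m_2>m_1$. $\square$

### 4.2 The jamming run

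**Theorem 4.1** *For every smooth weight satisfying (7), there are a problem (LP) with $r=3$ and a vertex of its box from which the GRJ algorithm jams. Along this run, $\sum t_k<\infty$ and $\inf V>0$.*

*Proof* Take $\rho,m_1,m_2,E_1,E_2$ from Proposition 4.1.

*Step 1: the criteria.* For $\nu=1,2$, there are disjoint finite index sets $I_\nu$ and numbers $w_i>0$, $c_i>0$, $\alpha_i$ such that
$$
\sum_{i\in I_\nu}\alpha_ic_i\,\Phi_{w_i}(c_i\pi)=E_\nu(\pi)+O\big(\|\pi\|_1^{m_2+1}\big). \tag{11}
$$
Indeed, for each $w$ occurring in $E_\nu$, use the values $c=1,\dots,m_2+1$ and solve a Vandermonde system to isolate the Taylor term of degree $m_\nu$. Multiplying $E_1$ and $E_2$ by nonzero constants, we may assume that
$$
\sum_{i\in I_\nu}\alpha_i^2\phi(w_i)=1\quad(\nu=1,2),\qquad E_2(\pi^\rho)=-\omega<0. \tag{12}
$$

The variables are $\xi=(x,y_0,y_1,z)$, with $x_i\in[0,b_i]$ for $i\in I_1\cup I_2$ and $y_0,y_1,z\in[0,1]$. Define the linear forms
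$$
A_\nu=\sum_{i\in I_\nu}\alpha_ix_i,\qquad f=\sum_ic_ix_i+c_zz,
$$
$$
h_0=y_0+A_1+A_2,\qquad h_1=y_1-A_1+A_2,
$$
and take
$$
F=(f+h_0,\ \ f+h_1,\ \ f-h_0-h_1).
$$
The numbers $b_i$ and $c_z>0$ will be fixed in Step 5.

We have $\lambda\cdot F=f+\mu_0h_0+\mu_1h_1$, where $\mu_0=\lambda_1-\lambda_3$ and $\mu_1=\lambda_2-\lambda_3$. Every sufficiently small $\mu\in\mathbb R^2$ arises from some $\lambda\in\Lambda$. The reduced costs of $y_0,y_1,z$ are $\mu_0,\mu_1,c_z$, and that of $x_i$ is
$$
g_i=c_i+\alpha_i\big(\mu_0+(-1)^\nu\mu_1\big)\qquad(i\in I_\nu). \tag{13}
$$

*Step 2: a right inverse.* Put $L_j=\pi_j^\rho\,\partial_jE_1(\pi^\rho)$ and
$$(L\theta)_k=\sum_{j\ge0}L_j\theta_{k+j}.$$
The numbers $L_j=O(\rho^j)$ are not all zero. So we can choose $\gamma\in\,]\rho,1[$ such that the holomorphic function $\sum L_j\zeta^j$ has no zero on $|\zeta|=\gamma$. Let $\sum_{j\in\mathbb Z}K_j\zeta^j$ be the Laurent series of its reciprocal around this circle, and put
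$$(K\theta)_k=\sum_{j\ge-k}K_j\theta_{k+j}.$$
Since $\sum|K_j|\gamma^j<\infty$, both operators are bounded for the norm $\|\theta\|_\gamma=\sup_{k\ge0}\gamma^{-k}|\theta_k|$. Multiplying the two series shows that $LK$ is the identity. This use of a weighted sequence space follows the Perron–Irwin approach to invariant manifolds [7].

*Step 3: candidate runs.* Let $0<\varepsilon\le\frac12$ and $0<\tau\le\varepsilon^2$ be small, and set $\tau_k=\tau\rho^k$. By (7), for each $k\ge1$ we can fix $\underline s_k\in\,]0,\varepsilon\tau_k^{m_2+1}[$ such that
$$
\tfrac14(1-\rho)\,\omega\,\tau_k^{m_2+1}\phi(\underline s_k)\ge\underline s_k. \tag{14}
$$
Let $\mathcal K$ be the set of sequences $(\theta_k,v_k,s_k)_{k\ge0}$ satisfying
$$
|\theta_k|\le\varepsilon\gamma^k,\qquad |v_k-\omega\tau_k^{m_2}|\le\tfrac12\omega\tau_k^{m_2},
$$
$$
s_0=0,\qquad \underline s_k\le s_k\le\varepsilon\tau_k^{m_2+1}\quad(k\ge1).
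$$
This set is convex, and compact in the product topology.

Each element of $\mathcal K$ defines a candidate run. With $j=k\bmod2$, put
$$
t_k=(1-\rho)\tau_k(1+\theta_k),\qquad y_j^k=0,\qquad y_{1-j}^k=s_k,
$$
$$
\mu_j^k=-\frac{s_{k+1}}{t_k\phi(1)},\qquad\mu_{1-j}^k=v_k.
$$
Let $z^0=1$, and $z^k=0$ for $k\ge1$. Define $g_i^k$ from $\mu^k$ by (13). For small $\varepsilon$, we have $g_i^k\ge c_i/2$. Let $(x_i^k)_k$ be the solution of (8) for $w=w_i$ and $\pi=\pi^{(i)}:=(t_kg_i^k)_k$. Finally, put $d^k=(\xi^{k+1}-\xi^k)/t_k$.

In the following estimates, the constants are independent of $k$, $\varepsilon$, $\tau$ and the element of $\mathcal K$. We have $\mu^k=O(\tau_k^{m_2})$, and the $y$-components of $d^k$ are $O(\varepsilon\tau_k^{m_2})$. Writing $t=(t_k)_k$, we also have
$$
\|T^kt\|_1=O(\tau_k),\qquad \|T^k\pi^{(i)}-c_iT^kt\|_1=O(\tau_k^{m_2+1}).
$$
Hence, by (11)–(13),
$$
-A_\nu(d^k)=\sum_{i\in I_\nu}\alpha_ig_i^k\,\Phi_{w_i}(T^k\pi^{(i)})
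=E_\nu(T^kt)+\mu_0^k+(-1)^\nu\mu_1^k+O(\tau_k^{m_2+1}).
$$
Since $T^kt=\tau_k\big(\pi_l^\rho(1+\theta_{k+l})\big)_l$, homogeneity and Taylor's formula give
$$
E_1(T^kt)=\tau_k^{m_1}\big((L\theta)_k+O(\varepsilon^2\gamma^{2k})\big),\qquad E_2(T^kt)=\tau_k^{m_2}\big(-\omega+O(\varepsilon)\big).
$$
Introduce the residuals
$$
\Delta_k=-\tfrac12\tau_k^{-m_1}(h_0-h_1)(d^k),\qquad \Sigma_k=-\tfrac12(h_0+h_1)(d^k).
$$
As $\tau_k^{m_2-m_1}\le\tau_k\le\varepsilon^2\gamma^k$, the estimates above yield
$$
\Delta_k=(L\theta)_k+O(\varepsilon^2\gamma^k),\qquad \Sigma_k=v_k-\omega\tau_k^{m_2}+O(\varepsilon\tau_k^{m_2}). \tag{15}
$$

*Step 4: a fixed point.* Define a map on $\mathcal K$ by $s_0'=0$ and
$$
\theta'=K(L\theta-\Delta),\qquad v_k'=v_k-\Sigma_k,\qquad s_k'=\max\{\underline s_k,\ t_kv_k\phi(s_k)\}\quad(k\ge1),
$$
where the formula for $v_k'$ also applies to $k=0$. By (15), $\|\theta'\|_\gamma=O(\varepsilon^2)$ and $v_k'-\omega\tau_k^{m_2}=O(\varepsilon\tau_k^{m_2})$. Fix $\varepsilon$ so small that $\theta'$ and $v'$ satisfy the bounds defining $\mathcal K$.

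Then fix $\tau\le\varepsilon^2$ so small that $3\omega\phi\le\varepsilon$ on $[0,\tau]$. Since
$$
\tfrac14(1-\rho)\omega\tau_k^{m_2+1}\le t_kv_k\le3\omega\tau_k^{m_2+1}, \tag{16}
$$
the sequence $s'$ also satisfies its bounds. Thus $\mathcal K$ is mapped into itself.

The map is continuous in the product topology. Indeed, by dominated convergence, each $\pi^{(i)}\in\ell^1$ depends continuously on the element of $\mathcal K$, and so do all residuals. The series defining the coordinates of $\theta'$ converge uniformly on $\mathcal K$. By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point.

At a fixed point, $\Sigma=0$, and applying $L$ to $\theta=K(L\theta-\Delta)$ gives $\Delta=0$. If $s_k>\underline s_k$, the maximum defining $s'_k$ is attained by its second term. If $s_k=\underline s_k$, the same holds by (14) and (16). Consequently,
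$$
h_0(d^k)=h_1(d^k)=0,\qquad s_k=t_kv_k\phi(s_k)\qquad(k\ge0). \tag{17}
$$

*Step 5: the candidate is the GRJ run.* Set $b_i=x_i^0$ and $c_z=1/(t_0\phi(1))$. Each $x_i^k$ decreases to $w_i>0$, so every $\xi^k$ is feasible, and $\xi^0$ is a vertex.

Let $\lambda^k\in\Lambda$ correspond to $\mu^k$. We have $d^k=\delta(\lambda^k,\xi^k)$. For $x_i$, this is (8). For $y_j$ and $z$, it is the definition of $\mu_j^k$ and $c_z$. For $y_{1-j}$, it is the second identity in (17).

By the first identity in (17), the three criteria have the same slope along $d^k$. So $\lambda^k$ satisfies (1), and $d^k$ is the GRJ direction. A moving variable reaches its bound exactly at steplength $t_k$, namely $z$ if $k=0$, and $y_{1-j}$ otherwise. Thus $t_k=t_N^k$, and $(\xi^k)$ is the GRJ run from $\xi^0$.

Its limit has $x_i=w_i\in\,]0,b_i[$ and $y_0=y_1=z=0$. Consider the feasible direction with $x$-components $-c_i\phi(w_i)$ and all other components zero. By (11) at $\pi=0$, it annihilates $A_1$ and $A_2$. Each criterion therefore has slope $-\sum c_i^2\phi(w_i)<0$ along it, so the limit is not stationary. Finally, $\sum t_k\le\frac32\tau$, and $V(\xi^k)\ge\sum_i\phi(x_i^k)(g_i^k)^2$ is bounded away from zero. $\square$

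**Remark 4.1** For $\phi=\phi_{2/5}$, we have $Q_2=\frac{p^2}{1+\rho}-\frac{p(1-p)}2=0$ at $\rho=\frac13$. The steplengths of the jamming run then satisfy $t_{k+1}/t_k\to\frac13$. In all cases, the bounds $b_i$ and the coefficient $c_z$ come from the fixed point and are not given in closed form.

## 5 Admissible weights and starting points

### 5.1 The characterization

**Theorem 5.1** *For a smooth weight $\phi$, the following assertions are equivalent:*

(i) *$\phi$ is admissible;*

(ii) *on every problem (LP) with three criteria, every run stops at, or converges to, a weakly efficient point;*

(iii) *$\phi(s)=O(s)$ as $s\to0^+$.*

*Proof* For (LP), stationarity and weak efficiency coincide. Hence (i) implies (ii) by Lemma 3.1, and (ii) implies (iii) by Theorem 4.1.

The remaining implication uses the idea of [5, Lemma 5.1(b)] and needs only continuity of $\phi$. Under (iii), $\phi(s)\le Cs$ on $[0,\max_i(b_i-a_i)]$. Therefore $t_N\ge1/(C\|g\|_\infty)$. If a run satisfying $(\mathcal H)$ had a non-stationary accumulation point, Proposition 2.1 would give $t_N^k\to0$ with bounded reduced costs, a contradiction. $\square$

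Table 1 summarizes the outcome for the weights proposed in [5].

| Weight | $r\le2$ | $r\ge3$ |
|---|---|---|
| $\phi_0$ | finite termination | finite termination |
| $\phi_p$, $0<p<1$ | finite termination | may jam |
| $\phi_1$ | finite termination | stops at or converges to a weakly efficient point |

Table 1: Behaviour of the GRJ algorithm on (LP)

**Remark 5.1** Assertions (i) and (iii) remain equivalent for the trial steps $1,\frac12,\frac14,\dots$ of [5, Section 5.1], even for merely continuous weights. For sufficiency, use the ball $\mathcal N$ from Proposition 2.1. There the accepted step is at least $\frac12\min(1,\bar t,t_N)$, which under (iii) contradicts the convergence of $f_1(x^k)$.

For this rule, necessity is elementary and one criterion suffices. Minimize $x_1+x_2$ on $[0,1]^2$ under (7). For large $j$, there is a compact interval $D_j\subset\,]0,1]$ that $s/\phi(s)$ maps onto $[2^{-j},\frac32 2^{-j}]$, and $\max D_j\to0$. The map $s\mapsto s-2^{-j}\phi(s)$ sends $D_j$ onto an interval $[0,\eta_j]$ with $\eta_j>0$. Choose $j_0<j_1<\cdots$ with $D_{j_{k+1}}\subset[0,\eta_{j_k}]$. By compactness, there is a sequence $x_1^k\in D_{j_k}$ linked by these maps. For large $j_0$, the run from $(x_1^0,1)$ has steps $2^{-j_k}$ and keeps $x_2^k\ge\frac12$, so it jams.

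### 5.2 Random starting points

In practice, the algorithm is run from a population of starting points [5, Section 6]. Theorem 4.1 provides only one bad start. With one more criterion, the bad starts can fill nearly the whole box.

**Theorem 5.2** *Let $\phi=\phi_p$ with $0<p<1$, and let $\varepsilon\in\,]0,1[$. There is a problem (LP) with $r=4$ on which the GRJ algorithm, started uniformly at random in the box, jams with probability at least $(1-\varepsilon)^2$.*

*Proof* Take the problem of Theorem 4.1, with criteria $f_1,f_2,f_3$, variables $\xi\in\mathbb R^n$, and run $(\xi^k,\lambda^k,t_k)$. Let $D$ be the length of the longest edge of its box. Let $\ell$ be the linear form with coefficients $\pm1$ that is minimized at the vertex $\xi^0$. Add variables $\zeta_1\in[0,Z_1]$ and $\zeta_2\in[0,Z_2]$, and use the criteria
$$
\tilde f_j=f_j(\xi)+M\zeta_1+\zeta_2\quad(j=1,2,3),\qquad \tilde f_4=\ell(\xi)+\zeta_1+2\zeta_2 .
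$$
There is a constant $C$, independent of $Z_1,Z_2,M$, such that the $\xi$-part of $\delta$ satisfies $|(f_j-\ell)(\delta_\xi)|\le C$ for all multipliers and all feasible points. Since $p<1$, we can choose $Z_1$, then $Z_2$, and then $M$, so that
$$
nD^{1-p}Z_1^p<\tfrac12\varepsilon Z_1,\qquad 2\Big(nD^{1-p}+Z_1^{1-p}+\sum t_k\Big)Z_2^p<\tfrac12\varepsilon Z_2, \tag{18}
$$
$$
(\tfrac12\varepsilon Z_2)^p\ge C,\qquad (M-1)(\tfrac12\varepsilon Z_1)^p\ge C+2Z_2^p. \tag{19}
$$
We show that every start with $\zeta_1\ge\varepsilon Z_1$ and $\zeta_2\ge\varepsilon Z_2$ jams.

While $\zeta_1\ge\frac12\varepsilon Z_1$, the multiplier $(0,0,0,1)$ is optimal, because (19) gives
$$(\tilde f_j-\tilde f_4)(\delta)\le C-(M-1)\zeta_1^p+2\zeta_2^p\le0.$$
Each coordinate of $\xi$ then moves toward $\xi^0$, and stays there once it arrives. As long as $\xi\ne\xi^0$, the steplength is at most $D^{1-p}$. By (18), $\zeta_i$ remains above $\frac12\varepsilon Z_i$ for $i=1,2$ during the first $n$ such steps. Each of these steps is therefore blocked by a coordinate of $\xi$, and $\xi=\xi^0$ after at most $n$ steps. The next step has length at most $Z_1^{1-p}$. By (18), it is blocked by $\zeta_1$, which becomes zero.

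From then on, we argue by induction. The second inequality in (18) keeps $\zeta_2>\frac12\varepsilon Z_2$. At $(\xi^k,0,\zeta_2)$, the multiplier $(\lambda^k,0)$ gives equal slopes for the first three criteria, and
$$(\tilde f_4-\tilde f_j)(\delta)\le C-\zeta_2^p\le0.$$
It is therefore optimal, and the step has length $t_k$ and leads to $\xi^{k+1}$. The run converges to a point with $\zeta_2>0$, where decreasing $\zeta_2$ improves all four criteria. $\square$

**Remark 5.2** All these results concern exact arithmetic, and we do not claim that the examples persist under perturbation of their data. We also do not know whether three linear criteria allow jamming from a set of starting points of positive measure.
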